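# Minimax Adaptive Detection in Gaussian Clutter Under Arbitrary Steering Vector Mismatch

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies the detection of a target whose steering vector lies in an arbitrary known compact subset of $\mathbb C^N\setminus\{0\}$. The clutter is Gaussian with unknown covariance matrix, and $n\ge N$ training vectors are available. Let $s_n$ be the least signal-to-interference-plus-noise ratio at which some detector guarantees a false alarm probability $\eta\le1/4$ and a fixed detection probability $\beta\in[1/2,1)$ for all positive definite covariance matrices. Let $s_\infty$ be the same worst-case quantity when the detector is given the covariance matrix. With $m=n-N+1$, we prove that $s_n$ equals $\frac nm\,\eta^{-1/m}\min\{s_\infty,\sqrt{m\log(1/\eta)},m\}$ up to factors depending only on $\beta$. For fixed $\eta$ and $s_\infty=o(\sqrt m)$, we prove that $s_n\sim (n/m)s_\infty$. In that range, the Reed–Mallett–Brennan loss is therefore the exact asymptotic minimax cost of training for every mismatch set. For a Doppler interval of any positive width, $s_n\sim(n/m)\log N$ when $\eta$ is fixed, $N\to\infty$ and $m/\log^2N\to\infty$. The detectors are randomized, and no claim of computational efficiency is made.

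*Index Terms*—Adaptive detection, steering vector mismatch, minimax testing, Reed–Mallett–Brennan rule, adaptive subspace detectors, large dimensional regime.

## I. INTRODUCTION

An adaptive radar pays for not knowing the clutter covariance matrix. For a known steering vector, the classical measure of this cost is the rule of Reed, Mallett and Brennan (RMB) [2]. A filter of dimension $N$ trained on $n$ vectors retains a fraction close to $(n-N+1)/n$ of the signal-to-interference-plus-noise ratio (SINR). A loss factor of the same size governs Kelly's test [3].

The steering vector is rarely known exactly. It has been modeled as lying in a subspace [4], [5], a cone [6] or a union of subspaces [7]; see [8] for a survey. Each model has its own detectors. Ben Atitallah, Kammoun, Alouini and Al-Naffouri [1] studied mismatch when $N$ and $n$ are both large. They approximate a Doppler interval by a subspace of small rank, and tune the regularized covariance estimate used in an adaptive subspace matched filter. Later work optimizes the covariance estimate for a known steering vector [9], [10].

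These designs optimize within a chosen family of detectors. They leave open how much training the best detector needs for a given mismatch, and whether mismatch and covariance estimation compound each other. The minimax theory of Hotelling's test [11] and its high dimensional analysis [12] concern unrestricted means. Results for general sets of means [13], including recent characterizations up to constants [14], [15], assume that the noise covariance is known.

This paper answers the question for every compact mismatch set in Gaussian clutter, under the criterion of worst-case performance over all covariance matrices. With the notation of the abstract, Theorem 6 states that
$$s_n\asymp \frac nm\,\eta^{-1/m}\min\Big\{s_\infty,\sqrt{m\log(1/\eta)},\,m\Big\}$$
for all $n\ge N$ and $\eta\le 1/4$. The mismatch set enters only through the number $s_\infty$. Theorem 7 shows that $s_n\sim(n/m)s_\infty$ when $\eta$ is fixed and $s_\infty=o(\sqrt m)$. The scale $\sqrt m$ cannot be improved. To our knowledge, neither result was available for general mismatch sets.

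The main difficulty is that the optimal known-covariance test has no closed form and may depend irregularly on the covariance matrix. Substituting an estimate into it is therefore hard to justify. We instead transform the data into an observation whose law is close, in total variation, to that of a problem with known covariance. Any test for that problem can then be applied unchanged.

Section II states the problem. Section III presents the reductions between the adaptive and known-covariance problems. Section IV gives the main theorems, and Section V applies them to the mismatch models of [1]. Proofs are in the appendices.

*Notations:* The conjugate transpose is $(\cdot)^*$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The standard complex Gaussian measure is $\gamma$, and $\Phi$ is the real standard normal distribution function. A Gamma variable with shape $j$ and unit scale is written $\Gamma_j$. The divergence between Bernoulli laws is $\mathrm{kl}(b,p)$. Positive constants $c,K$ depend at most on $\beta$ unless indicated, and may change between lines. The symbol $\asymp$ means equality up to such constants, and $a\sim b$ means $a/b\to1$ for deterministic sequences.

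## II. PROBLEM STATEMENT

We observe primary data $y\in\mathbb C^N$ and training data $x_1,\dots,x_n$, and test
$$\begin{cases}H_0:& y=x,\\ H_1:& y=\mu+x.\end{cases}$$

**Assumption A-1 (Clutter).** The vectors $x,x_1,\dots,x_n$ are independent $\mathcal{CN}(0,C)$, where $C$ is an arbitrary positive definite matrix.

**Assumption A-2 (Mismatch).** The signal $\mu$ belongs to $\mathcal M=\{\alpha v:\alpha\in\mathbb C,\ v\in\mathcal V\}$, where $\mathcal V\subset\mathbb C^N\setminus\{0\}$ is known, nonempty and compact.

**Assumption A-3 (Operating point).** The false alarm level $\eta$ lies in $(0,1/4]$. The required detection probability $\beta\in[1/2,1)$ is fixed.

These assumptions hold throughout, and we write
$$m=n-N+1,\qquad \ell=\log(1/\eta),\qquad q=\Phi^{-1}(1-\eta).$$
Note that $q>0.67$ and $q\asymp\sqrt\ell$. The SINR is $\mu^*C^{-1}\mu$.

A detector is any randomized test based on $(y,x_1,\dots,x_n)$. We define $s_n$ as the infimum of those $s$ for which a single detector has, for every $C$:

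- false alarm probability at most $\eta$;
- detection probability at least $\beta$ for all $\mu\in\mathcal M$ with SINR at least $s$.

The benchmark $s_\infty$ is defined in the same way, except that the detector may depend on $C$.

For a linear map $A$ from $\mathbb C^N$ onto $\mathbb C^d$, the *white problem for $A$* is to test $\nu=0$ against $\nu\in A\mathcal M$, $\|\nu\|^2\ge t$, from one $\mathcal{CN}(\nu,I_d)$ observation. Let $p_A(t,\eta)$ be the largest worst-case power of a test of level $\eta$. By whitening,
$$s_\infty=\inf\{t:\ p_A(t,\eta)\ge\beta\text{ for every invertible }A\}.$$

**Lemma 1 (Known covariance).**

1) *Let $A$ be invertible and $t>0$. Then $p_A(t,\eta)$ is the power of the most powerful test against some mixture of means $\nu\in A\mathcal M$ with $\|\nu\|^2=t$. For $\theta\ge1$,*
$$q+\Phi^{-1}(p_A(\theta^2t,\eta))\ge\theta\,[\,q+\Phi^{-1}(p_A(t,\eta))\,].\tag{1}$$

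2) *For $\varepsilon>0$ there is $\delta=\delta(\varepsilon,\beta)>0$ such that $p_A((1+\varepsilon)s_\infty,\eta)\ge\beta+\delta$ for every onto map $A$.*

3) *For $\delta>0$ and an integer $j\ge1$, there is $K(j,\delta)$ such that $p_A(K(j,\delta)s_\infty,\eta^j)\ge1-\delta$ for every invertible $A$.*

4) *We have $s_\infty\ge c\ell$.*

*Proof.* See Appendix A. ∎

## III. REDUCTION TO A KNOWN COVARIANCE MATRIX

We repeatedly use a classical property of the complex Wishart law [2], [3]. If $n\ge N$, $S=\sum_{i=1}^nx_ix_i^*$ and $v\ne0$ is independent of $S$, then
$$v^*S^{-1}v=\frac{v^*C^{-1}v}{\Gamma_{n-N+1}},\tag{2}$$
where the Gamma variable is independent of $v$.

### A. Noise equalization

The first reduction adds artificial noise so that the total noise becomes nearly white. Let $\xi_0,\dots,\xi_k$ be independent $\mathcal{CN}(0,\Sigma)$ vectors, and let $w$ be an independent $\mathcal{CN}(0,I)$ vector. Set
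$$\hat\Sigma=\frac1k\sum_{i=1}^k\xi_i\xi_i^*,\qquad \zeta=\xi_0+(I-\hat\Sigma)_+^{1/2}w,\tag{3}$$
where the subscript denotes the positive part.

**Proposition 2 (Equalization).** *There is an absolute $c_0>0$ with the following property. Suppose $0<\varepsilon\le1/2$, $\|\Sigma\|\le1-\varepsilon$ and $\max(1,\operatorname{tr}\Sigma)\le r\le c_0\varepsilon^2k$. Then the law of $\zeta$ is $f\gamma$, with $f\ge0$, plus a nonnegative measure of mass at most $2e^{-c_0\varepsilon^2k}$. Moreover,*
$$\|f-1\|_{L^2(\gamma)}^2\le K\big(r^2/k^2+e^{-r}\big).$$

*Proof.* See Appendix B. ∎

In particular, the total variation distance between the law of $\zeta$ and $\gamma$ is at most $\|f-1\|_{L^2(\gamma)}$. This holds after averaging over $\hat\Sigma$, so the test applied afterwards must not depend on $\hat\Sigma$. A related gain from averaging over an estimate occurs in sample amplification [16].

### B. Adaptive sketch

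Equalization is nearly lossless when the number of samples greatly exceeds the dimension. We therefore reduce the dimension first. Random compression independent of the data, as used in [17], discards most of the SINR in any single draw. The compression below depends on $y$ and loses only the RMB factor.

Let $n\ge N\geq d$ and $Y=[y,x_1,\dots,x_n]$. Let $e_0\in\mathbb C^{n+1}$ be the coordinate vector selecting $y$. Choose a matrix $V$ whose $N$ columns form an orthonormal basis of the range of $Y^*$. Its first column is the normalized projection of $e_0$, and the others are chosen uniformly at random. Put
$$YV=[b_1,\dots,b_N],\qquad \mathcal F=\operatorname{span}(b_{d+1},\dots,b_N)^\perp.$$
Let $F$ be an $N\times d$ basis matrix that is a measurable function of $\mathcal F$ alone. Write $C_F=F^*CF$. Let $e$ and $u$ be the unit vectors along $C_F^{-1/2}F^*y$ and $C_F^{-1/2}F^*\mu$, respectively.

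**Proposition 3 (Sketch).** *Let $\Gamma_d$ be independent of the data.*

1) *Under $H_0$, the vector $\sqrt{\Gamma_d}\,e$ is $\mathcal{CN}(0,I_d)$ conditionally on $F$.*

2) *Under $H_1$ with SINR $s$, suppose that $d\to\infty$, $d=o(m)$ and $t=sm/n=o(\sqrt d)$. There is a random variable $\tau$ with $\tau/t\to1$ in probability such that the total variation distance between the law of $\sqrt{\Gamma_d}\,e$ given $(F,\tau)$ and $\mathcal{CN}(\sqrt\tau\,u,I_d)$ tends to zero in probability. Both limits are uniform in $C$ and in the direction of $\mu$.*

*Proof.* See Appendix C. ∎

### C. Converse reductions

For the lower bounds, an adaptive detector is turned into a known-covariance test. The first step uses the regression form of the problem [4] and the Hunt–Stein theorem [18].

**Proposition 4 (Regression).** *Let $m\ge0$, let $s>s_n$, and let $A$ map $\mathbb C^N$ onto $\mathbb C^d$. Suppose one observes $\rho$, with law $\mathrm{Beta}(m+d,N-d)$, and*
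$$Z=\sqrt\rho\,\nu e_1^*+Z_0.$$
*Here $Z_0$ is an independent standard complex Gaussian $d\times(m+d)$ matrix, and $\rho=1$ if $d=N$. There is a test of $\nu=0$ with level $\eta$ and power at least $\beta$ for all $\nu\in A\mathcal M$ with $\|\nu\|^2\ge s$. It is invariant under multiplication of $Z$ by nonzero complex scalars. Consequently, for $\bar\rho>0$,*
$$p_A(\bar\rho s,\eta)\ge\beta-\mathbb P(\rho>\bar\rho).\tag{4}$$

The variable $\rho$ is close to $m/n$ when $d\ll m$. We thus need a hard known-covariance problem to remain hard in low dimension. The next result is analogous to the Johnson–Lindenstrauss lemma [19], but the required dimension does not depend on the size of the set.

**Proposition 5 (Random projection).** *Let $A$ be invertible, $d\le N$ and $b\in[0.45,\beta]$. Suppose that $p_{GA}(t,\eta)\ge b$ for almost every $G\in\mathbb C^{d\times N}$. Then*
$$\Phi^{-1}(p_A(t,\eta))\ge\Phi^{-1}(b)-K\sqrt{t(2t+3)/d}.$$

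*Proof of Propositions 4 and 5.* See Appendix D. ∎

## IV. PERFORMANCE OF OPTIMAL DETECTORS UNDER MISMATCH

### A. Required SINR for all training sizes

**Theorem 6 (Minimax SINR).** *Under Assumptions A-1 to A-3, $s_n=\infty$ if $n<N$. If $n\ge N$, then*
$$s_n\asymp\frac nm\,\eta^{-1/m}\min\big\{s_\infty,\sqrt{m\ell},\,m\big\}.\tag{5}$$
*The constants are independent of $\mathcal V$, $N$, $n$ and $\eta$.*

*Proof.* See Appendix E. ∎

The theorem describes three regimes.

| Regime | Order of $s_n$ |
|---|---|
| $\ell\le m$ and $s_\infty\le\sqrt{m\ell}$ | $(n/m)\,s_\infty$ |
| $\ell\le m$ and $s_\infty\ge\sqrt{m\ell}$ | $n\sqrt{\ell/m}$ |
| $\ell\ge m$ | $n\,\eta^{-1/m}$ |

In the last two regimes the stated order is attained by Hotelling's statistic $y^*S^{-1}y$, which ignores $\mathcal V$. Knowledge of the mismatch set can therefore save more than a constant factor only when $m$ is large compared with $s_\infty^2/\ell$.

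### B. Exact asymptotic cost of training

**Theorem 7 (RMB rule under arbitrary mismatch).** *Fix $\eta$ and $\beta$. Along any sequence of problems satisfying Assumptions A-1 to A-3, with $m\to\infty$ and $s_\infty=o(\sqrt m)$,*
$$s_n\sim\frac{n}{n-N+1}\,s_\infty.\tag{6}$$

*Proof.* See Appendix F. ∎

No condition is placed on $N/n$, which may tend to one. The growth condition is sharp in order: if $s_\infty/\sqrt m\to\infty$, then (5) gives $s_n=o((n/m)s_\infty)$.

To attain (6), fix a small $\varepsilon>0$ and choose integers $d,k$ such that
$$s_\infty^2=o(d),\qquad d=o(k),\qquad k=o(m).\tag{7}$$
Set aside three batches of $k$ training vectors. Let $S_a,S_b,S_c$ be their sums of outer products. The detector proceeds as follows.

- First, compute the sketch $F$ from $y$ and the remaining training data. Draw $\Gamma_d$ and form
$$y_F=\sqrt{\frac{\Gamma_d}{(k-d+1)\,y^*F(F^*S_aF)^{-1}F^*y}}\;F^*y.\tag{8}$$
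If $N\le d$, take $F=I$ and $y_F=y$ instead.
- Second, set $D=(1+2\varepsilon)F^*S_bF/k$ and $A=D^{-1/2}F^*$.
- Third, draw a standard Gaussian $w$ and form $\tilde y=D^{-1/2}y_F+(I-AS_cA^*/k)_+^{1/2}w$.
- Finally, apply to $\tilde y$ an optimal test of the white problem for $A$.

A small part of the false alarm budget goes to the detector of Theorem 6, which covers targets far above the threshold.

## V. APPLICATION TO SUBSPACE AND DOPPLER MISMATCH

### A. Subspace model

If $\mathcal M$ is a subspace of rank $r$, unitary invariance makes the energy detector in that subspace optimal for known $C$. For fixed $\eta$, $s_\infty$ is then of order $\sqrt r$, and Theorem 7 applies when $r=o(m)$. This agrees with the loss factor of the generalized likelihood ratio test in [4].

### B. Doppler model

The model motivating [1] is $\mathcal V=\{a(f):f\in\mathcal I\}$, where $[a(f)]_j=e^{2\pi\mathrm i(j-1)f}$ and $\mathcal I$ is a closed interval of positive length. Our results apply without a subspace approximation.

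**Proposition 8 (Doppler uncertainty).** *Uniformly in $\mathcal I$, we have $s_\infty\asymp\log(N/\eta)$. For fixed $\eta$ and $N\to\infty$, we have $s_\infty\sim\log N$.*

*Proof.* See Appendix G. ∎

Theorems 6 and 7 now give the following.

**Corollary 9.** *Fix $\eta$, and let $N\to\infty$ with $n\ge N$. Up to constants depending only on $\eta$ and $\beta$, the Doppler model requires SINR $(n/m)\min\{\log N,\sqrt m\}$. If $m/\log^2N\to\infty$, then $s_n\sim(n/m)\log N$. In particular, if $N/n\to\kappa<1$, then*
$$s_n\sim\frac{\log N}{1-\kappa}.$$

The width of $\mathcal I$ does not appear, because suitable clutter makes any $N$ distinct Doppler vectors orthogonal after whitening. For a narrow interval, such clutter is very ill-conditioned.

For the same reason, a fixed subspace of rank less than $N$ has no guarantee under our criterion. It misses some $a(f)$, and some $C$ makes that vector orthogonal to it after whitening. Even with $C$ known, the subspace matched filter then detects this target with probability at most $\eta$, at any SINR. This does not contradict [1], which evaluates performance for a given clutter model.

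## VI. CONCLUSION

For Gaussian clutter and any compact mismatch set, we determined the worst-case adaptive detection threshold up to constants, in terms of its known-covariance counterpart. At fixed $\eta$, the cost of training is asymptotically the RMB factor whenever $s_\infty=o(\sqrt m)$.

The lower bounds also hold for any compound Gaussian class that contains all Gaussian clutters, but achievability is proved only for Gaussian clutter. The worst-case criterion does not measure the gains that regularization offers for structured or well-conditioned covariance matrices. The exact constant is not determined when $s_\infty$ is of order $\sqrt m$ or larger.

## APPENDIX A: PROOF OF LEMMA 1

Tests form a weak-* compact subset of $L^\infty$. If tests converge weak-* and densities converge in $L^1$, the corresponding rejection probabilities converge.

1) First restrict the alternative to the compact set $\{\nu\in A\mathcal M:\|\nu\|^2=t\}$. The minimax theorem gives a least favorable mixture, against which a maximin test is most powerful. The mixture's likelihood ratio is convex, real analytic and nonconstant. By the Neyman–Pearson lemma, the test therefore has a convex acceptance region $\mathcal A$, with $\gamma(\mathcal A)=1-\eta$.

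Ehrhard's inequality [20] states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Hence $\theta\mapsto q-\Phi^{-1}(\gamma(\mathcal A-\theta\nu))$ is convex. It vanishes at $0$ and is nonnegative at $1$. This gives (1), and shows that the same test is maximin for $\|\nu\|^2\ge t$.

2) For invertible $A$, apply (1) between $(1+\varepsilon/3)s_\infty$ and $(1+2\varepsilon/3)s_\infty$. This gives power $\beta+\delta$ at the latter value.

For onto $A$, complete it to an invertible matrix and multiply the added rows by $\lambda\downarrow0$. Take a weak-* limit of the resulting tests, and integrate out the added coordinates. The limit has level $\eta$, and power at least $\beta+\delta$ whenever $\|A\mu\|^2>(1+2\varepsilon/3)s_\infty$.

3) By (1), a constant multiple of $s_\infty$ gives power $1-\delta/j$. Mix the observation unitarily with $j-1$ artificial noise vectors to obtain $j$ independent $\mathcal{CN}(\nu/\sqrt j,I)$ vectors. Reject when the test rejects on all of them.

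4) Data processing gives $\|\nu\|^2\ge\mathrm{kl}(1/2,\eta)\ge c\ell$ whenever the power is at least $1/2$. ∎

The tests in 2) and 3) can be chosen measurably in $A$. Indeed, impose the power constraint on the means with $\|A\mu\|^2>t$, for a slightly smaller $t$. The admissible pairs of maps and tests then form a closed set with nonempty compact sections, which admits a measurable selection.

## APPENDIX B: PROOF OF PROPOSITION 2

Put $E=\Sigma-\hat\Sigma$. The Gaussian covariance inequality of [21], applied to real and imaginary parts, gives for $z\ge1$
$$\mathbb P\Big(\|E\|>K\big(\sqrt{(r+z)/k}+(r+z)/k\big)\Big)\le e^{-z}.\tag{9}$$
The trace of $\hat\Sigma$ is a nonnegative combination of copies of $\Gamma_k/k$ with total weight at most $r$. By convexity, $\mathbb E\exp(k\operatorname{tr}\hat\Sigma/(2r))\le2^k$. For small $c_0$, the event
$$\mathcal G=\{\|E\|\le\varepsilon/2,\ \operatorname{tr}\hat\Sigma\le3r\}$$
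therefore satisfies $\mathbb P(\mathcal G^c)\le2e^{-c\varepsilon^2k}$.

On $\mathcal G$ we have $\hat\Sigma\prec I$, so the conditional law of $\zeta$ is $\mathcal{CN}(0,I+E)$. Let $f_E$ be its density relative to $\gamma$, and put $f=\mathbb E[1_{\mathcal G}f_E]$. The remaining measure has mass $\mathbb P(\mathcal G^c)$.

Write $B^{[j]}$ for the restriction of $B^{\otimes j}$ to symmetric tensors. Gaussian integration gives
$$\int f_Ef_{E'}\,d\gamma=\det(I-EE')^{-1}=\sum_{j\ge0}\operatorname{tr}\big(E^{[j]}E'^{[j]}\big).$$
Consequently,
$$\|f-1\|_{L^2(\gamma)}^2=\mathbb P(\mathcal G^c)^2+\sum_{j\ge1}\big\|\mathbb E[1_{\mathcal G}E^{[j]}]\big\|_F^2.\tag{10}$$

For Hermitian $B$, the quantity $j!\|B^{[j]}\|_F^2$ is a sum over permutations of $j$ elements. A cycle of length $i$ contributes the factor $\operatorname{tr}B^{2i}\le\|B\|_F^2\|B\|^{2i-2}$. Summing these bounds gives
$$\|B^{[j]}\|_F^2\le\frac1{j!}\prod_{i=0}^{j-1}\big(\|B\|_F^2+i\|B\|^2\big).\tag{11}$$

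*High orders.* We always have $\|E\|_F^2\le\|E\|(r+\operatorname{tr}\hat\Sigma)$. On $\mathcal G$, this gives $\|E\|_F^2\le r$ and $\|E\|^2\le1/16$. By (11), the terms of (10) with $j>16r$ are at most $(e/8)^j$. Their sum is at most $Ke^{-r}$.

*Low orders without truncation.* For a fixed vector $v$, the variable $v^*Ev$ has the law of $\chi\,v^*\Sigma v$, where $\chi=1-\Gamma_k/k$. An operator on symmetric tensors is determined by its quadratic form on the tensors $v^{\otimes j}$. Hence
$$\mathbb E[E^{[j]}]=\mathbb E[\chi^j]\,\Sigma^{[j]}.$$
We have $\mathbb E\chi=0$, and $|\mathbb E\chi^j|\le(Kj/k)^{j/2}$ for $j\le16r\le k$. Since $\|\Sigma\|_F^2\le r$, inequality (11) yields
$$\sum_{1\le j\le16r}\|\mathbb E[E^{[j]}]\|_F^2\le\sum_{j\ge2}(Kr/k)^j\le Kr^2/k^2.$$

*Effect of truncation.* For $j\le16r$, the $L^{2j}$ norm of $\|E\|$ is at most $K$ by (9). That of $\operatorname{tr}\hat\Sigma$ is at most $3r$ by Minkowski's inequality. Thus (11) gives $\mathbb E\|E^{[j]}\|_F^2\le(Kr)^j/j!$. By Cauchy–Schwarz,
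$$\sum_{j\le16r}\big\|\mathbb E[1_{\mathcal G^c}E^{[j]}]\big\|_F^2\le\mathbb P(\mathcal G^c)\,e^{Kr}\le2e^{-r}$$
when $c_0$ is small enough. Substitution in (10) completes the proof. ∎

## APPENDIX C: PROOF OF PROPOSITION 3

Whitening $Y$ leaves $V$ unchanged and replaces $\mathcal F$ by $C^{1/2}\mathcal F$. We may therefore take $C=I$ and identify $\mathbb C^d$ isometrically with $\mathcal F$. Let $h$ be the squared length of the projection of $e_0$ on the range of $Y^*$, and put $B=YV$. Then $y=\sqrt h\,b_1$.

*Law under $H_0$.* A standard Gaussian $N\times(n+1)$ matrix has the law of $B_0V_0^*$. Here $V_0$ is uniform among matrices with $N$ orthonormal columns, and $B_0$ is independent with density proportional to
$$|\det B_0|^{2m}\exp(-\|B_0\|_F^2).\tag{12}$$
This is the induced Ginibre law [22]. It is invariant under right unitary multiplication. Hence $B$ has density (12) and is independent of $h$, whose law is $\mathrm{Beta}(N,m)$.

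Let $P$ project on $\mathcal F$, and put $\omega=Pb_1$. The modulus of $\det B$ is the product of three factors:

- the volume spanned by $b_{d+1},\dots,b_N$;
- the length $\|\omega\|$;
- the volume spanned by the components of $b_2,\dots,b_d$ in $\mathcal F\cap\omega^\perp$.

Integrate out $b_2,\dots,b_d$ in (12). It follows that $\mathcal F$ is uniform. Given $\mathcal F$, the vector $(I-P)b_1$ is standard Gaussian in $\mathcal F^\perp$ and independent of $\omega$. The vector $\omega$ is isotropic in $\mathcal F$, with $\|\omega\|^2$ distributed as $\Gamma_{m+d}$. Since $e=\omega/\|\omega\|$, item 1) follows.

*Law under $H_1$.* The likelihood ratio of the data is $\exp(2\sqrt h\,\Re(\mu^*b_1)-s)$. Integrating out $(I-P)b_1$ gives the likelihood ratio of $(\mathcal F,h,\omega)$:
$$L=\exp\big(2\sqrt h\,\Re(\mu^*\omega)+h\|(I-P)\mu\|^2-s\big).\tag{13}$$
Define
$$a=\frac{\|\omega\|^2}m,\qquad b=\frac{nh\|P\mu\|^2}{sd},\qquad \tau=tab=\frac{h\|\omega\|^2\|P\mu\|^2}{d}.$$

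Under $H_0$, the variables $a$ and $b$ are independent. The variable $bd/n$ is a product of independent $\mathrm{Beta}(N,m)$ and $\mathrm{Beta}(d,N-d)$ variables, so it is $\mathrm{Beta}(d,n+1-d)$. In particular, the moments of $b$ are at most those of $\Gamma_d/d$. Gamma tail bounds give, for fixed $\varepsilon>0$ and eventually,
$$\mathbb P_0(|ab-1|>\varepsilon)\le e^{-c(\varepsilon)d}.$$
By (13), $L\le e^{2\sqrt{\tau d}}\le\exp(\sqrt{td}\,(a+b))$. Since $t=o(d)$, we obtain $\mathbb E_0L^2\le e^{K\sqrt{td}}=e^{o(d)}$. Cauchy–Schwarz now shows that $\tau/t\to1$ in probability under $H_1$.

*Gaussian approximation.* Given $(\mathcal F,h,\|\omega\|)$, formula (13) shows that $e$ has density $\exp(2\sqrt{\tau d}\,\Re(u^*e))/M$ relative to the uniform law, where
$$M=\sum_{j\ge0}\frac{(\tau d)^j}{j!\,d(d+1)\cdots(d+j-1)}\le \exp(\tau).$$
The density of $\sqrt{\Gamma_d}\,e$ relative to $\mathcal{CN}(\sqrt\tau\,u,I_d)$, at a point $g$, is therefore at least
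$$\exp\Big(2\sqrt\tau\,\Re(u^*g)\big(\sqrt d/\|g\|-1\big)\Big).$$
Under that Gaussian law, with $\tau=o(\sqrt d)$, we have $u^*g=\sqrt\tau+O_p(1)$ and $\sqrt d/\|g\|-1=O_p(d^{-1/2})$. The exponent thus tends to zero in probability. Total variation is the expectation of the positive part of one minus the density ratio, so it tends to zero.

All these estimates depend only on $N,n,d$ and $s$. ∎

## APPENDIX D: PROOFS OF PROPOSITIONS 4 AND 5

*Proposition 4.* Choose coordinates $x=(x^{(1)},x^{(2)})$ with $x^{(1)}=Ax$, and split $Y$ accordingly. Take a detector meeting the requirements at some $s'\in(s_n,s)$. Apply it after multiplying $Y^{(2)}$ by $\lambda$. This gives a detector with the same guarantees for the means $(\mu^{(1)},\mu^{(2)}/\lambda)$.

Take a weak-* limit as $\lambda\to\infty$. For every $C$, the limit has level $\eta$, and power at least $\beta$ against the means $(\nu,0)$ with $\nu\in A\mathcal M$ and SINR greater than $s'$.

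Now restrict to clutter for which $x^{(2)}$ is standard Gaussian and $x^{(1)}=Bx^{(2)}+\sigma z$. Here $z$ is an independent standard Gaussian vector, and $B$ and $\sigma>0$ are unknown. The SINR of $(\nu,0)$ is $\|\nu\|^2/\sigma^2$. This problem is invariant under
$$Y^{(1)}\mapsto\alpha Y^{(1)}+B'Y^{(2)},\qquad \alpha\in\mathbb C\setminus\{0\}.$$
The group is solvable, hence amenable. The Hunt–Stein theorem [18, Sec. 8.5] states that, in a dominated problem invariant under such a group, a test can be replaced by an invariant one without increasing its size or decreasing its minimum power.

An invariant test depends on $Y^{(1)}$ only through $Z=Y^{(1)}Q$, where the columns of $Q$ form an orthonormal basis of $\ker Y^{(2)}$. This kernel is a uniform subspace of $\mathbb C^{n+1}$ of dimension $m+d$. The projection of $e_0$ on it has squared length $\rho$, with the stated Beta law. Take the first column of $Q$ along this projection and set $\sigma=1$. Then $Z=\sqrt\rho\,\nu e_1^*+Z_0$. Averaging over $Y^{(2)}$ given $\rho$ yields the required test.

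To obtain (4), start from an observation $\sqrt{\bar\rho}\,\nu+z$ and draw $\rho$. If $\rho>\bar\rho$, accept $H_0$. Otherwise simulate $Z$ by scaling the observation and adding artificial noise. ∎

*Proposition 5.* Write the least favorable means of Lemma 1 as $\sqrt t\,u$, where the unit vector $u$ has law $\pi$. Let $P_0$ be the law of an independent standard Gaussian pair $(G,y)\in\mathbb C^{d\times N}\times\mathbb C^d$. Define $P_u$ and $Q_u$ by
$$\frac{dP_u}{dP_0}=\exp\Big(\frac{2\sqrt t\,\Re(y^*Gu)}{\|Gu\|}-t\Big),\qquad \frac{dQ_u}{dP_0}=\exp\Big(\frac{2\sqrt t\,\Re(y^*Gu)}{\|y\|}-t\Big).$$

Under $P_u$ and given $G$, the vector $y$ is an observation of the white problem for $GA$ with signal energy $t$. The conditional Neyman–Pearson test against $\int P_u\,d\pi$ therefore has power at least $b$.

Under $P_0$, the vector $G^*y/\|y\|$ is $\mathcal{CN}(0,I_N)$. The density of $\int Q_u\,d\pi$ is the least favorable likelihood ratio for $A$, evaluated at this vector. Against that mixture, the same test has power at most $p=p_A(t,\eta)$.

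We next bound the Kullback–Leibler divergence between $P_u$ and $Q_u$. Put $y_1=(Gu)^*y/\|Gu\|$. Under $P_u$, the pair $(y_1,\|y\|)$ is independent of $\|Gu\|$. Moreover, $\|y\|^2$ has the law of $\Gamma_{d+J}$, where $J$ is Poisson with mean $t$. Differentiating this representation in $\sqrt t$, and then using Jensen's inequality, gives
$$\mathbb E\frac{\Re y_1}{\|y\|}=\sqrt t\;\mathbb E\,\Gamma_{d+1+J}^{-1/2}\ge\sqrt{\frac t{d+1+t}}.$$
Log-convexity of the gamma function gives $\mathbb E\|Gu\|\ge\sqrt{d-1/2}$. Therefore
$$\mathrm{KL}(P_u\|Q_u)\le2t\Big(1-\sqrt{\frac{d-1/2}{d+1+t}}\Big)\le\frac{t(2t+3)}d.$$

By convexity and data processing, either $p\ge b$ or $\mathrm{kl}(b,p)\le t(2t+3)/d$. Finally, $\mathrm{kl}(b,p)\ge c(\Phi^{-1}(b)-\Phi^{-1}(p))^2$ for $p\le b$. Indeed, the ratio of the two sides is continuous, with positive limits as $p\to b$ and as $p\to0$, uniformly in $b\in[0.45,\beta]$. ∎

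## APPENDIX E: PROOF OF THEOREM 6

Let $c_1>0$ be a sufficiently small constant.

*1) Upper bounds from Hotelling's test.* By (2), $y^*S^{-1}y=\|C^{-1/2}y\|^2/\Gamma_m$. The numerator is $\Gamma_N$ under $H_0$. At SINR $s$, it has mean $N+s$ and variance $N+2s$. Since $\mathbb P(\Gamma_m\le z)\le z^m/m!$,
$$\mathbb P_0(y^*S^{-1}y>T)\le\binom nmT^{-m}\le\Big(\frac{en}{mT}\Big)^m.$$
Take $T=e(n/m)\eta^{-1/m}$. Chebyshev's inequality under $H_1$ gives
$$s_n\le Kn\,\eta^{-1/m}.$$
If $\ell\ge c_1m$, this is the required upper bound, because the minimum in (5) is then at least $cm$ by Lemma 1.

If $\ell\le c_1m$, take $T=(N+2\sqrt{N\ell}+2\ell)/(m-2\sqrt{m\ell})$. Gamma tail bounds give false alarm probability at most $2\eta^2\le\eta$. Chebyshev's inequality now gives
$$s_n\le K\big(\sqrt{N\ell}+\ell+N\sqrt{\ell/m}\big)\le K\frac nm\sqrt{m\ell}.$$

*2) Upper bound from equalization.* Assume $\ell\le c_1m$, so that $m$ is large. Reserve $k=\lfloor m/2\rfloor$ training vectors. Let $S_1$ be the sum of outer products of the others, and put $W=C^{-1/2}S_1C^{-1/2}$.

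Take $j=\lfloor m/4\rfloor$. For any unit vector $v$, (2) gives $\mathbb E(v^*W^{-1}v)^j\le(4/m)^j$. Thus $\operatorname{tr}W^{-1}$ has $L^j$ norm at most $4N/m$. Averaging over uniform $v$ and keeping only the largest eigenvalue also gives
$$\mathbb E\|W^{-1}\|^j\le\binom{N+j-1}{j}(4/m)^j\le(Kn/m^2)^j.$$
Outside an event of probability at most $2e^{-j}$, we therefore have $\operatorname{tr}W^{-1}\le Kn/m$ and $\|W^{-1}\|\le Kn/m^2$.

Put $D=\Lambda nS_1/m^2$, $A=D^{-1/2}$ and $\Sigma=ACA^*$. On the good event, $\|\Sigma\|\le K/\Lambda$ and $\operatorname{tr}\Sigma\le r=Km/\Lambda$. Let $\delta=(1-\beta)/4$. Choose the constant $\Lambda$ large, and then $c_1$ small. Proposition 2 applies conditionally on $S_1$, with $\varepsilon=1/2$ and $\|f-1\|_{L^2(\gamma)}\le\delta$.

Equalize $Ay$ as in (3), using the reserved vectors multiplied by $A$. Then apply the test of Lemma 1, item 3), with level $\eta^4$ and power $1-\delta$. By Cauchy–Schwarz, the false alarm probability is at most
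$$2e^{-j}+2e^{-c_0k/4}+2\eta^2\le\eta.$$
By (2) and Markov's inequality, $\|A\mu\|^2\ge\delta sm/(\Lambda n)$ with probability at least $1-\delta$. For $s\ge K(n/m)s_\infty$, the detection probability is thus at least $1-3\delta-2e^{-j}\ge\beta$. This completes the upper bound in (5).

*3) Lower bound for $\ell\le4m$.* Let $s>s_n$, $d\ge1$ and $\bar\rho>0$. Let $\rho$ be the variable of Proposition 4 for dimension $\min(d,N)$. Put $t=\bar\rho s$ and $b=\beta-\mathbb P(\rho>\bar\rho)$, and suppose $b\ge0.45$.

For each invertible $A$, apply (4) to $GA$ and then Proposition 5. If $d\ge N$, apply (4) directly to $A$ instead. Inequality (1) then yields
$$s_\infty\le t\left(\frac{q+\Phi^{-1}(\beta)}{q+\Phi^{-1}(b)-K\sqrt{t(2t+3)/d}}\right)^2\tag{14}$$
whenever the denominator is positive.

Take $d=m$ and $\bar\rho=40m/n$. Since $\mathbb E\rho\le2m/n$, we have $b\ge0.45$ and $\Phi^{-1}(b)>-0.13$. If $t\le c\sqrt{m\ell}$ with $c$ small, the denominator in (14) is at least $q/4$, so $s_\infty\le Kt$. In all cases, therefore,
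$$s_n\ge c\,\frac nm\min\{s_\infty,\sqrt{m\ell}\}.$$
This suffices when $\ell\le4m$, because then $\eta^{-1/m}\le e^4$.

*4) Lower bound for $\ell\ge4m$.* Apply Proposition 4 with $d=1$ and $A\mathcal M=\mathbb C$. The test depends on $Z\in\mathbb C^{m+1}$ only through the line it spans. Given $\rho$, put $t=\rho s$. Average the likelihood ratio over the radius and phase of $Z$ under $H_0$. The likelihood ratio of the line is then at most
$$e^{-t}\sum_{j\ge0}\binom{m+j}{j}\frac{t^j}{j!}=\sum_{i=0}^m\binom mi\frac{t^i}{i!}\le e^m(1+t/m)^m.$$
The last step uses $\binom mi\le(1+t/m)^m(m/t)^i$.

Markov's inequality gives $\mathbb P(\rho>8m/n)\le1/4$. Hence
$$\tfrac12\le\tfrac14+\eta\,e^m(1+8s/n)^m.$$
Since $\eta^{-1/m}\ge e^4$, this implies $s\ge n\eta^{-1/m}/(64e)$, as required.

*5) The case $n<N$.* It suffices to treat $n=N-1$. If $s_n$ were finite, Proposition 4 with $d=1$ would give a test invariant under all nonzero scalings of a scalar $Z$. Such a test has power equal to its level, which contradicts $\beta>\eta$. ∎

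## APPENDIX F: PROOF OF THEOREM 7

Choose $d,k$ as in (7). Lemma 1, item 4), implies $d\to\infty$. Fix $0<\varepsilon<1/10$.

*1) Lower bound.* Suppose that $s=(1-2\varepsilon)(n/m)s_\infty$ exceeds $s_n$ along a subsequence. Use (14) with $\bar\rho=(1+\varepsilon)m/n$. We have $\mathbb E\rho\le(m+d)/n$ and $\operatorname{Var}\rho\le(\mathbb E\rho)^2/m$, so $b\to\beta$. Also $t\le(1-\varepsilon)s_\infty=o(\sqrt d)$. Thus (14) gives $s_\infty\le(1+o(1))t$, a contradiction.

*2) Upper bound.* Take $\delta$ from Lemma 1, item 2), and multiply the tests provided there by $1-\delta/2$. They now have level $(1-\delta/2)\eta$ and power at least $\beta+\delta/2$. Use them in the last step of Section IV-B.

Theorem 6 and Lemma 1, item 3), supply an auxiliary detector of level $\delta\eta/4$. It has power at least $\beta$ for all SINRs above $K_1(n/m)s_\infty$, where $K_1$ depends only on $\varepsilon,\eta,\beta$. We declare a target if either detector does. It remains to analyze the main detector under $H_0$, and for SINR $s$ in the range
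$$(1+6\varepsilon)s_\infty\le sm/n\le K_1s_\infty.\tag{15}$$

Suppose first that $N>d$. Removing $3k$ training vectors changes $m/n$ by a factor $1+o(1)$, so Proposition 3 applies. By (2), definition (8) becomes
$$C_F^{-1/2}y_F=\sqrt{\theta\,\Gamma_d}\;e,\qquad \theta=\frac{\Gamma_{k-d+1}}{k-d+1},$$
where $\theta$ is independent of $(F,\tau,e,\Gamma_d)$. Given $\theta$, the divergence of $\theta\Gamma_d$ from $\Gamma_d$ is $d(\theta-1-\log\theta)=O_p(d/k)$. The factor $\theta$ can thus be removed at a total variation cost $o(1)$.

Up to another error $o(1)$, the law of $y_F$ given $(F,\tau)$ is therefore $\mathcal{CN}(F^*\mu',C_F)$. Under $H_0$, $\mu'=0$. Under $H_1$, $\mu'$ is a positive multiple of $\mu$, so $\mu'\in\mathcal M$, and
$$\|C_F^{-1/2}F^*\mu'\|^2=\tau\ge(1-o_p(1))\,sm/n.$$
If $N\le d$, the same description holds exactly, with $\mu'=\mu$ and $\tau=s$.

Given $F$, the last two batches are independent of $y_F$ and $\tau$. Since $d=o(k)$, with probability tending to one,
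$$(1+\tfrac32\varepsilon)C_F\preceq D\preceq(1+3\varepsilon)C_F.$$
On this event, $\Sigma=D^{-1/2}C_FD^{-1/2}$ satisfies $\|\Sigma\|\le1-\varepsilon$ and $\operatorname{tr}\Sigma\le d$. Proposition 2, with $r=d$, shows that $\tilde y$ is conditionally $\mathcal{CN}(A\mu',I)$, up to an average total variation error $o(1)$.

In the range (15), $\|A\mu'\|^2\ge\tau/(1+3\varepsilon)\ge(1+\varepsilon)s_\infty$ with probability tending to one. The detection probability is therefore at least $\beta+\delta/2-o(1)$. The combined false alarm probability is at most $(1-\delta/4)\eta+o(1)$.

All errors are uniform in $C$, in the direction of $\mu$, and over (15). Hence $s_n\le(1+6\varepsilon)(n/m)s_\infty$ eventually. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## APPENDIX G: PROOF OF PROPOSITION 8

*1) Upper bound.* We bound the length of the whitened Doppler curve by counting roots, an idea from integral geometry [23]. For invertible $A$, put $u(f)=Aa(f)/\|Aa(f)\|$. Let $\sigma(f)$ be the norm of the component of $u'(f)$ orthogonal to $u(f)$.

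For standard Gaussian $z$, put $R(f)=|u(f)^*z|^2$. Only this orthogonal component contributes to $R'(f)$, and its inner product with $z$ is independent of $u(f)^*z$. Hence
$$\mathbb E\Big|\frac d{df}e^{-R(f)}\Big|=c\,\sigma(f)$$
for an absolute $c>0$.

The equation $R(f)=\lambda$ is a trigonometric polynomial equation of degree at most $N-1$. Unless $R$ is constant, it has at most $2(N-1)$ roots per period. The total variation of $e^{-R}$ over a period is thus at most $2(N-1)$. It follows that $\int_0^1\sigma(f)\,df\le KN$ for every $A$.

The angle $\arccos|u(f)^*u(f')|$ is at most the integral of $\sigma$ between $f$ and $f'$. Hence $J\le1+KN/\delta$ unit filters cover the curve to within angle $\delta$. Threshold their squared outputs at $\log(J/\eta)$. This test has level $\eta$, and shows that
$$s_\infty\le\big(\sqrt{\log(J/\eta)}+K\big)^2/\cos^2\delta.$$
Take $\delta=1/2$ for the order bound, and $\delta=1/\log N$ for the asymptotic bound.

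*2) Lower bound.* Any $N$ frequencies in $\mathcal I$ that are distinct modulo one give linearly independent steering vectors. Choose $A$ to map them to the standard basis. This yields the classical problem of detecting one of $N$ orthogonal signals [24].

At energy $s$, the likelihood ratio of the uniform mixture is $\bar L=N^{-1}\sum_jL_j$. Under $H_0$, the $L_j$ are independent, with $\mathbb E_0L_j^p=e^{p(p-1)s}$. The von Bahr–Esseen inequality [25] states that $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$ for independent centered variables and $1\le p\le2$. With $p=1+\varepsilon$ and $s=(1-\varepsilon)\log N$, it gives
$$\mathbb E_0|\bar L-1|^p\le KN^{1-p}e^{p(p-1)s}=KN^{-\varepsilon^3}\to0.$$
Every test of level $\eta$ then has average power at most $\eta+o(1)<\beta$. So $s_\infty\ge(1-o(1))\log N$, uniformly in $\eta\le1/4$. Together with $s_\infty\ge c\ell$, this proves both lower bounds. ∎

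## REFERENCES

[1] I. Ben Atitallah, A. Kammoun, M.-S. Alouini, and T. Y. Al-Naffouri, "Optimal design of large dimensional adaptive subspace detectors," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[2] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[3] E. J. Kelly, "An adaptive detection algorithm," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 22, 1986.

[4] E. J. Kelly and K. M. Forsythe, "Adaptive detection and parameter estimation for multidimensional signal models," MIT Lincoln Laboratory, Tech. Rep. 848, 1989.

[5] S. Kraut, L. L. Scharf, and L. T. McWhorter, "Adaptive subspace detectors," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[6] A. De Maio, "Robust adaptive radar detection in the presence of steering vector mismatches," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 41, 2005.

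[7] M. A. Lodhi and W. U. Bajwa, "Detection theory for union of subspaces," arXiv:1711.08532.

[8] F. Bandiera, D. Orlando, and G. Ricci, *Advanced Radar Detection Schemes Under Mismatched Signal Models*. Morgan & Claypool, 2009.

[9] B. D. Robinson, R. Malinas, and A. O. Hero, "High-dimensional covariance shrinkage for signal detection," arXiv:2103.11830.

[10] "On the asymptotic performance of diagonally loaded detectors for large arrays: To achieve CFAR and optimality," arXiv:2512.15290.

[11] N. Giri and J. Kiefer, "Local and asymptotic minimax properties of multivariate tests," *Ann. Math. Statist.*, vol. 35, 1964.

[12] Z. Bai and H. Saranadasa, "Effect of high dimension: By an example of a two sample problem," *Statist. Sinica*, vol. 6, 1996.

[13] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi, "On combinatorial testing problems," *Ann. Statist.*, vol. 38, 2010.

[14] P. Abdalla, G. Paouris, and R. Vershynin, "On the geometry of Gaussian mean shift detection," arXiv:2611.14264.

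[15] "Adaptive minimax detection of heterogeneous Gaussian blocks," arXiv:2612.47594.

[16] B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, "On the statistical complexity of sample amplification," *Ann. Statist.*, vol. 52, 2024.

[17] T. L. Marzetta, G. H. Tucci, and S. H. Simon, "A random matrix-theoretic approach to handling singular covariance estimates," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[18] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[19] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[20] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.

[21] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, vol. 23, 2017.

[22] J. Fischmann, W. Bruzda, B. A. Khoruzhenko, H.-J. Sommers, and K. Życzkowski, "Induced Ginibre ensemble of random matrices and quantum operations," *J. Phys. A*, vol. 45, 2012.

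[23] A. Edelman and E. Kostlan, "How many zeros of a random polynomial are real?" *Bull. Amer. Math. Soc.*, vol. 32, 1995.

[24] M. V. Burnashev and I. A. Begmatov, "On a problem of signal detection leading to stable distributions," *Theory Probab. Appl.*, vol. 35, 1990.

[25] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.
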